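# The Optimal Query Complexity of Zeroth-Order Sampling from the Flatness-Biased Gibbs Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Langevin dynamics (ZOLD) uses two loss values per data point to sample approximately from the Gibbs measure of a Hessian-trace regularized loss. To reach Wasserstein-1 error $\epsilon$, the known guarantees need $\epsilon^{-2}$ queries times a factor exponential in the inverse temperature $\beta$, and $\beta$ must itself grow as $\epsilon\to0$. We determine the optimal cost under the same assumptions. In fixed dimension $d$, with smoothing radius $\eta$, it is
$$\widetilde\Theta\big(\beta^2+\beta^{(d+6)/4}+(\beta\eta^2)^{8/3}\epsilon^{-2/3}\big).$$
With three loss values per data point it drops to $\widetilde\Theta(\beta^2+\beta^{(d+4)/4})$. For high dimensions we give a proximal variant of ZOLD that attains the optimal rate $\epsilon^{-2/3}$ at fixed temperature. It stores $O(d)$ numbers, and its cost is polynomial in $d$ and nearly linear in the relaxation time.

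## 1 Introduction

Zeroth-order methods train a model from loss values alone, which saves the memory used by backpropagation (Malladi et al., 2023). Their random perturbations also regularize: Gaussian smoothing at radius $\eta$ turns a loss $u$, to leading order, into $u+\frac{\eta^2}{2}\operatorname{tr}\nabla^2u$ (Zhang et al., 2025). Anonymous (2026) combined this effect with Langevin noise in the ZOLD framework
$$\theta_{k+1}=\theta_k-\lambda\widetilde G_{k+1}+\sqrt{2\lambda/\beta}\,\xi_{k+1},\tag{1}$$
where $\widetilde G_{k+1}$ is built from loss values and $\xi_{k+1}$ is standard Gaussian. The target is the flatness-biased Gibbs measure
$$\pi^\star\propto\exp\Big(-\beta\big(u+\tfrac{\eta^2}{2}\operatorname{tr}\nabla^2u\big)\Big).$$
Their Theorem 4.4, called the *ZOLD theorem* below, bounds the number of steps needed for $W_1$ error $\epsilon$ when $\eta=\beta^{-(1+\tau)/4}$ with $\tau\in(0,1)$.

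That guarantee has three costs. The number of queries scales as $\epsilon^{-2}$. The error bound contains a bias of order $d\beta^{-\tau/2}$, which forces $\beta\gtrsim(d/\epsilon)^{2/\tau}$. Finally, the bound is at least cubic in $1/\dot c$, where $\dot c$ is the contraction rate of the Langevin diffusion, and an energy barrier makes $1/\dot c$ exponential in $\beta$ (Holley et al., 1989). The total is then exponential in a power of $1/\epsilon$. The later bound of Bruno & Lim (2026) improves the dependence on $d$ but is still exponential in $\beta$. Appendix A discusses other work.

**Table 1:** Two-point queries for $W_1$ error $\epsilon$ to $\pi^\star$, up to logarithms. The second row assumes strong convexity at distances above $R_0$. The factor $S_2$, defined in (6), is $O(\epsilon^{-2/3})$ as $\epsilon\to0$.

| Result | Queries | Every $\epsilon$ at fixed $\beta$ | Always polynomial in $\beta$ |
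|---|---|---|---|
| Anonymous (2026) | $d^3\epsilon^{-2}\beta^{-(1+\tau)/2}\mathrm{poly}(1/\dot c)$ | × | × |
| Bruno & Lim (2026) | $d^2\epsilon^{-2}\beta^{-3/2}e^{\beta R_0^2}$ | × | × |
| Theorem 4.4 below | $(\beta+d)^2S_2/\dot c$ | ✓ | × |
| Theorems 4.6–4.7 (fixed $d$, optimal) | $\beta^2+\beta^{(d+6)/4}+(\beta\eta^2)^{8/3}\epsilon^{-2/3}$ | ✓ | ✓ |

We keep the assumptions, oracle, target and metric of the ZOLD theorem, and change the algorithm. Our contributions are the following.

- We give *proximal ZOLD* (P-ZOLD), a recursion of the form (1). It improves $\epsilon^{-2}$ to $\epsilon^{-2/3}$ and $\mathrm{poly}(1/\dot c)$ to $1/\dot c$, and it does not tie $\beta$ to $\epsilon$ (Theorem 4.4).
- We give a *multiscale sampler* whose cost does not involve $\dot c$. In fixed dimension, it turns the exponential guarantee of the ZOLD theorem into a polynomial one (Theorem 4.6).
- We prove a matching lower bound for all adaptive randomized algorithms. In particular, the exponent $2/3$ is optimal for two-point queries, whereas three-point queries allow polylogarithmic dependence on $1/\epsilon$ (Theorem 4.7).

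## 2 Preliminaries

**Notation.** We write $\Delta=\operatorname{tr}\nabla^2$, $e_i$ for the coordinate vectors, $B_r$ for the centered ball of radius $r$, and $\mathrm{TV}$ for total variation distance. Measures are identified with their densities. Fix $\tau\in(0,1)$. Unless stated otherwise, positive constants $C,c,C_i,c_i$ depend only on $\tau$ and on $a,b,L_1,L_3$ from Section 4.1. Unnumbered constants may change from line to line.

### 2.1 The Target and the Query Model

The loss is $u(\theta)=\mathbb E\,U(\theta,X)$ for $\theta\in\mathbb R^d$. A *$p$-point query* names points $\theta^1,\dots,\theta^p$ and receives $(U(\theta^i,X))_{i\le p}$ for one fresh, unobserved copy of $X$. Vanilla ZOLD makes one two-point query per step. We consider $p\in\{2,3\}$. Our algorithms use only differences of values, so we normalize $u(0)=0$.

Throughout, $\epsilon\in(0,1)$ and
$$\beta\ge1,\qquad 0<\eta\le\beta^{-(1+\tau)/4},\qquad \beta\eta^4d^2\le1.\tag{2}$$
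For the coupling of the ZOLD theorem, (2) holds once $\beta\ge d^{2/\tau}$. For the coupling $\eta=\beta^{-(1+\tau)/4}/d$ of Bruno & Lim (2026), it holds for all $\beta\ge1$. Put
$$\gamma=\tfrac12\beta\eta^2,\qquad V=\beta u+\gamma\Delta u,\qquad R=\sqrt{1+d/\beta},\qquad\Lambda=\gamma dR.$$
Then $\pi^\star\propto e^{-V}$, $\gamma d\le\sqrt\beta$ and $\Lambda^2\le\beta+d$.

### 2.2 The Proximal Sampler

Let $C_{\rm P}(\pi)$ and $C_{\rm LS}(\pi)$ be the best constants in
$$\operatorname{Var}_\pi f\le C_{\rm P}\,\pi(\|\nabla f\|^2),\qquad \operatorname{Ent}_\pi(f^2)\le2C_{\rm LS}\,\pi(\|\nabla f\|^2).$$
Adding a function bounded by $M$ to the potential increases each constant by a factor of at most $e^{2M}$ (Holley & Stroock, 1987).

The proximal sampler with variance $s$ (Lee et al., 2021) alternates
$$\theta_k\sim\mathcal N(\vartheta_k,sI_d),\qquad \vartheta_{k+1}\sim\text{the density proportional to }\pi(\cdot)\,e^{-\|\cdot-\theta_k\|^2/(2s)}.\tag{3}$$
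The chain $(\vartheta_k)$ leaves $\pi$ invariant. By Chen et al. (2022, Theorems 3 and 4), the law $\mu_k$ of $\vartheta_k$ satisfies
$$\chi^2(\mu_k\|\pi)\le\frac{\chi^2(\mu_0\|\pi)}{(1+s/C_{\rm P})^{2k}},\qquad \mathrm{KL}(\mu_k\|\pi)\le\frac{\mathrm{KL}(\mu_0\|\pi)}{(1+s/C_{\rm LS})^{2k}}.\tag{4}$$

## 3 The Sampling Framework

Both algorithms use a finite-difference estimate of the Hessian trace and a rejection step that tolerates noise.

### 3.1 The Curvature Estimator and the Selection Step

Let $q=\lceil1/\tau\rceil+1$. Let $w_1,\dots,w_q$ solve the Vandermonde system $\sum_jw_j=1$ and $\sum_jw_jj^{2l}=0$ for $1\le l<q$. For $0<h\le1$, define the Richardson-extrapolated Laplacian and the corresponding potential by
$$D_hf(\theta)=\sum_{i=1}^d\sum_{j=1}^qw_j\frac{f(\theta+jhe_i)-2f(\theta)+f(\theta-jhe_i)}{(jh)^2},\qquad V_h=\beta u+\gamma D_hu.$$
Let $\pi_h\propto e^{-V_h}$. The algorithms use
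$$h=c_0\min\{\beta^{-(1+\tau)/2},\ (\epsilon/\Lambda)^{1/3}\},\tag{5}$$
with $c_0$ small. Thus $\eta$ sets the strength of the regularization, and the separate radius $h$ sets the accuracy.

To form the estimator $\widehat D(\theta)$, choose $i$ uniformly and return $d$ times the inner sum, with loss values in place of $f$. If $p=3$, each second difference is one query. If $p=2$, it is the sum of the two differences $U(\theta\pm jhe_i,X_\pm)-U(\theta,X_\pm)$, which come from separate queries.

The procedure $\mathrm{Select}(\mu,Y)$ takes a proposal law $\mu$, a random variable $Y(\theta)$ that can be simulated at any $\theta$, and parameters $\ell,\sigma\ge1$. Set $T=\lceil e^4\ell\rceil$ and $n=\lceil2\sigma^2(\ell+\log(4\sigma))\rceil$. Repeat the following at most $T$ times.

1. Draw $\theta\sim\mu$ and $J\sim\mathrm{Poisson}(4)$.
2. For each $j\le\min(J,T)$, average $n$ fresh copies of $Y(\theta)$ and clip the average to $[-2,2]$. Call the result $A_j$.
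3. With probability $\prod_j(2-A_j)/4$, stop and return $\theta$.

If every round rejects, return the last proposal. This is the rejection sampler of Chen et al. (2026) with a deterministic budget.

### 3.2 Proximal ZOLD

Let $s=2\lambda/\beta$ and draw $\vartheta_0$ uniformly from $[0,\beta^{-1/2}]^d$. For $k\ge0$, set
$$\theta_k=\vartheta_k+\sqrt s\,\xi_k,\qquad \vartheta_{k+1}=\mathrm{Select}\big(\mathcal N(\theta_k,sI_d),Y_k\big),$$
where
$$Y_k(\theta)=\beta\big(U(\theta,X)-U(\theta_k,X)\big)+\gamma\big(\widehat D(\theta)-\widehat D(\theta_k)\big).$$
This is (1) with $\widetilde G_{k+1}=(\theta_k-\vartheta_{k+1})/\lambda$. Vanilla ZOLD weights a Gaussian direction by a loss difference, whereas P-ZOLD uses loss differences to accept or reject the direction. The output is the projection of $\vartheta_K$ onto a ball $B_\rho$. The parameters are given in Appendix D.

### 3.3 The Multiscale Sampler

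The second algorithm calls $\mathrm{Select}$ once, with a global proposal. It first estimates $u$ on nested dyadic grids, comparing each new point with two nearby points of the previous grid. Nearby values computed from the same data point share most of their noise, so fine levels need few repetitions per point. Cubic interpolation then gives a function $g$ with $|g-V_h|\le1$ on a large cube, and the proposal is proportional to $e^{-g}$. Appendix E specifies the construction.

## 4 Theoretical Analysis

### 4.1 Assumptions

The assumptions on the loss are those of the ZOLD theorem.

**Assumption 4.1 (Data).** The data are i.i.d. and independent of the algorithm's randomness, $\mathbb E\|X\|^4<\infty$, and $\nabla u=\mathbb E\,\nabla_\theta U(\cdot,X)$.

**Assumption 4.2 (Regularity).** The loss $u$ is $C^3$, and $\nabla^3u$ is $L_3$-Lipschitz in operator norm. Each $\nabla_\theta U(\cdot,x)$ is $L_1$-Lipschitz, and each $\nabla_\theta U(\theta,\cdot)$ is $L_2(1+\|\theta\|)$-Lipschitz.

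**Assumption 4.3 (Dissipativity).** For some $a>0$ and $b\ge0$, we have $\langle\nabla_\theta U(\theta,x),\theta\rangle\ge a\|\theta\|^2-b$ for all $\theta,x$.

### 4.2 Non-Asymptotic $W_1$ Upper Bounds

Call an algorithm *$\epsilon$-accurate* if the law of its output is within $\epsilon$ of $\pi^\star$ in $W_1$. Define
$$S_2=1+\beta^{1+\tau}\Lambda^2+\Lambda^{8/3}\epsilon^{-2/3},\qquad S_3=1+\Lambda^2.\tag{6}$$

**Theorem 4.4.** *Suppose Assumptions 4.1–4.3 and (2) hold. Let a finite bound $\mathcal T\ge\min\{(\beta+d)C_{\rm P}(\pi^\star),\,C_{\rm LS}(\pi^\star)\}$ be given, and put $\ell=C_0\log((\beta+d)(1+\mathcal T)/\epsilon)$. Then P-ZOLD is $\epsilon$-accurate after*
$$K\le C\ell^3(\beta+d)(1+\beta\mathcal T)$$
*iterations. Each iteration makes at most $C\ell^4S_p$ $p$-point queries and stores $O(d)$ numbers.*

**Remark 4.5.** One may take $\beta\mathcal T=C(\beta+d)/\dot c$ (Appendix D.4), which gives the entry in Table 1. Under the coupling of Bruno & Lim (2026) at fixed $\beta$, we have $\Lambda=O(d^{-1/2})$. The two-point cost is then $\widetilde O((d^2+(d/\epsilon)^{2/3})/\dot c)$, compared with their factor $d^2\epsilon^{-2}$. If $C_{\rm LS}(\pi^\star)$ is also bounded independently of $d$, the cost is $\widetilde O(d+\epsilon^{-2/3})$.

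The next bound contains no mixing constant.

**Theorem 4.6.** *Suppose Assumptions 4.1–4.3 and (2) hold, and put $\ell=C_0\log((\beta+d)/\epsilon)$. The multiscale sampler is $\epsilon$-accurate, and its number of $p$-point queries is at most*
$$(Cd\ell)^{Cd}\big(\beta^2+\beta^{(d+10-2p)/4}\big)+\mathbf 1_{\{p=2\}}(Cd\ell)^C\gamma^{8/3}\epsilon^{-2/3}.$$

At the value $\beta=(d/\epsilon)^{2/\tau}$ required by the ZOLD theorem, the two-point bound is $\widetilde O(\epsilon^{-\max(8,d+6)/(2\tau)})$ for fixed $d$. When $d$ grows too, it is at most $\exp(O(\sqrt\beta\log(2\beta)))$, which is still subexponential in $\beta$.

### 4.3 A Matching Lower Bound

**Theorem 4.7.** *Fix $d\ge1$ and $p\in\{2,3\}$. There are constants $a,b,L_1,L_2,L_3,\beta_0,\epsilon_0,c>0$, depending only on $d$, with the following property. Suppose (2) holds, $\beta\ge\beta_0$ and $\epsilon\le\epsilon_0$. If an adaptive randomized algorithm makes at most $N$ $p$-point queries and is $\epsilon$-accurate on every instance satisfying Assumptions 4.1–4.3 with these constants, then*
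$$N\ge c\Big(\beta^2+(\beta/\log\beta)^{(d+10-2p)/4}+\mathbf 1_{\{p=2\}}\gamma^{8/3}\epsilon^{-2/3}\Big).$$

For fixed $d$, Theorems 4.6 and 4.7 agree up to logarithms, jointly in $\beta$, $\eta$ and $\epsilon$. The three terms are the costs of comparing distant regions to precision $1/\beta$, of finding a narrow well, and of resolving fine oscillations of the Hessian trace.

## 5 Conclusion

In fixed dimension, the flatness-biased Gibbs measure can be sampled from loss values at polynomial cost, and we have identified that cost up to logarithms. The optimal two-point accuracy exponent is $2/3$, and a recursion of ZOLD form attains it with linear memory.

**Limitations and Future Directions.** The upper bounds concern new algorithms and give no faster rate for the vanilla update. The multiscale sampler needs time and memory exponential in $d$, and the factor $(Cd\ell)^{Cd}$ has no matching lower bound. On landscapes without barriers, the powers of $\beta$ in Theorem 4.4 can outweigh its gain in $\dot c$. We report no experiments. It remains open whether a local chain with $O(d)$ memory can attain the cost in Theorem 4.6.

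## References

Anonymous. ZOLD: A zeroth-order Langevin dynamics framework for LLM fine-tuning. Submission to ICLR 2027, 2026.

S. Bruno, Y. Hwang, J. An, S. Sabanis, and D.-Y. Lim. Flatness-aware stochastic gradient Langevin dynamics. *ICML*, 2026.

S. Bruno and D.-Y. Lim. Zeroth-order Langevin dynamics for stochastic nonconvex optimization: Curvature regularization and non-asymptotic guarantees. arXiv:2611.10461, 2026.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386, 2022.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 61, 2015.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

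R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 83, 1989.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.

P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29, 1980.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

H. Li and J. Spall. Zeroth-order Langevin Monte Carlo via SPSA under noisy function measurements. arXiv:2608.07837, 2026.

L. Li and Y. Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv:2207.09304, 2022.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

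E. Naldi, M. Rando, L. Rosasco, and S. Villa. Langevin for nonconvex optimization: Exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

J. Negrea. *Approximations and scaling limits of Markov chains with applications to MCMC and approximate inference*. PhD thesis, University of Toronto, 2022.

D. Paulin and P. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.

A. Roy, L. Shen, K. Balasubramanian, and S. Ghadimi. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. *Bernoulli*, 28, 2022.

Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. *NeurIPS*, 2018.

L. Zhang, B. Li, K. Thekumparampil, S. Oh, M. Muehlebach, and N. He. Zeroth-order optimization finds flat minima. *NeurIPS*, 2025.

## Appendix Roadmap

- Appendix A discusses earlier work and the tools taken from it.
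- Appendix B collects consequences of the assumptions.
- Appendix C bounds the distance between $\pi_h$ and $\pi^\star$.
- Appendices D, E and F prove Theorems 4.4, 4.6 and 4.7.

## A Literature Review

**Flatness-biased targets.** The target $\pi^\star$ and the coupling of $\eta$ with $\beta$ appear in the first-order work of Bruno et al. (2026). The closest zeroth-order results are those of Anonymous (2026) and Bruno & Lim (2026). The latter allow data-dependent Lipschitz constants, which we do not, but require strong convexity at infinity. All three papers sample a Gaussian-smoothed potential and control its distance to $\pi^\star$ by increasing $\beta$.

**Langevin discretizations.** Roy et al. (2022), Li & Spall (2026) and Naldi et al. (2026) study zeroth-order schemes for the unregularized loss. With unbiased gradients of the target potential, Li & Wang (2022) and Paulin & Whalley (2026) obtain errors linear in the step size, under additional smoothness and under strong convexity respectively. This corresponds to about $\epsilon^{-1}$ steps.

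**High-accuracy sampling.** Chen et al. (2026) combine the proximal sampler with noisy rejection sampling, and obtain polylogarithmic accuracy dependence from unbiased, light-tailed values of the potential. The design of P-ZOLD and the outline of Appendix D follow theirs. Our oracle does not supply values of $V$, which contains second derivatives. Applying their method to $V_h$, with its uniform error $O(h^2)$, readily gives polylogarithmic cost for $p=3$, but gives $\epsilon^{-1}$ for $p=2$. The exponent $2/3$ comes from the $O(h^3)$ bound of Proposition C.3.

**Minimax rates.** Holzmüller & Bach (2023) study smooth Gibbs measures with exact values, using rejection from an approximate potential and hidden-bump lower bounds. Hidden bumps are also standard in noisy optimization (Wang et al., 2018), and Duchi et al. (2015) analyze two-point feedback for convex problems. Our allocation of samples across grids is the multilevel idea of Heinrich (2001). To our knowledge, Proposition C.3 and the minimax rates for $\pi^\star$ are new.

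## B Consequences of the Assumptions

In Appendices B–E, Assumptions 4.1–4.3 and (2) are in force.

**Lemma B.1.** *For all $\theta$, $x$ and $i$,*
$$\|\nabla_\theta U(\theta,x)\|\le C(1+\|\theta\|),\qquad \tfrac a4\|\theta\|^2-C\le u(\theta)\le C(1+\|\theta\|^2),$$
*and $|\partial_i^2u(\theta)|+\|\nabla\partial_i^2u(\theta)\|\le C$.*

*Proof.* For a unit vector $e$, dissipativity gives $\frac{d}{dr}U(re,x)\ge ar-b/r$. Hence $U(\cdot,x)$ is coercive and has a minimizer, whose norm is at most $\sqrt{b/a}$. The Lipschitz bound on the gradient now gives the first claim. Integrating that claim, and integrating the radial inequality over $r\ge1$, gives the bounds on $u$.

Next, $|\partial_i^2u|\le L_1$, and Taylor's formula gives
$$|\partial_i^2u(\theta+e)-\partial_i^2u(\theta)-\langle\nabla\partial_i^2u(\theta),e\rangle|\le L_3/2.$$
So $\|\nabla\partial_i^2u\|\le2L_1+L_3/2$. □

**Lemma B.2.** *The estimator $\widehat D(\theta)$ has mean $D_hu(\theta)$ and uses at most $2q$ queries. It is bounded by $Cd(1+\|\theta\|)/h$ if $p=2$, and by $Cd$ if $p=3$.*

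*Proof.* The mean and the count follow from the definition. By Lemma B.1, each first difference is at most $Cjh(1+\|\theta\|)$ in absolute value. A second difference with a common data point is at most $L_1(jh)^2$ in absolute value. □

## C Relationship between $\pi_h$ and $\pi^\star$

The potentials $V_h$ and $V$ differ by order $h^2$. We show that this difference oscillates, so that Lipschitz test functions see only order $h^3$. The constant must not lose a power of $\beta$, although the density varies on the scale $\beta^{-1/2}$. This is why we use $q$ weights.

**Lemma C.1.** *Let $\kappa(y)=\sum_jw_j(j-|y|)_+^3/(6j^2)$. This kernel is even, is supported in $[-q,q]$, and integrates to zero against polynomials of degree less than $2q-2$. Moreover,*
$$V_h(\theta)-V(\theta)=\gamma h^2\sum_{i=1}^d\int\kappa(y)\,\partial_i^4u(\theta+hye_i)\,dy,\qquad \|V_h-V\|_\infty\le C\gamma dh^2.\tag{7}$$

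*Proof.* The function $\partial_i^3u$ is Lipschitz. Let $\partial_i^4u$ be its upper derivative in direction $e_i$, a Borel function bounded by $L_3$. Along each coordinate line, Taylor's formula gives
$$f(r)-2f(0)+f(-r)-r^2f''(0)=\tfrac16\int(r-|y|)_+^3f^{(4)}(y)\,dy.$$
Taking $r=jh$ and summing proves (7). The odd moments of $\kappa$ vanish by symmetry. Its moment of order $2l$ is a multiple of $\sum_jw_jj^{2l+2}$, which is zero for $0\le l\le q-2$. □

For $t\in[0,1]$, let $V^t=(1-t)V+tV_h$ and $\pi^t\propto e^{-V^t}$.

**Lemma C.2.** *The gradient $\nabla V^t$ is $C\beta$-Lipschitz, and $\|\nabla V^t(\theta)\|\le C\beta(1+\|\theta\|)$. Furthermore,*
$$\pi^t\big(e^{a\beta\|\theta\|^2/8}\big)\le e^{C(\beta+d)},\qquad \pi^t(\|\theta\|^2)\le CR^2,$$
*and the uniform law $\mu_0$ on $[0,\beta^{-1/2}]^d$ satisfies $\mu_0\le e^{C(\beta+d)}\pi^t$.*

*Proof.* Write $V^t=\beta u+\gamma F^t$. Each second-difference quotient in $D_hu$ equals $\int(1-|y|)_+\partial_i^2u(\theta+jhye_i)\,dy$. Hence $|F^t|$, $\|\nabla F^t\|$ and the Lipschitz constant of $\nabla F^t$ are at most $Cd$. Since $\gamma d\le\beta$, the gradient bounds follow, together with
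$$\beta\big(\tfrac a4\|\theta\|^2-C\big)\le V^t(\theta)\le C\beta(1+\|\theta\|^2).$$
Gaussian integration shows that $\beta^{d/2}\int e^{-V^t}$ lies between $e^{-C(\beta+d)}$ and $e^{C(\beta+d)}$, and then gives the exponential moment. Jensen's inequality gives the second moment. Finally, $V^t\le C(\beta+d)$ on the support of $\mu_0$, where $\mu_0$ has density $\beta^{d/2}$. □

**Proposition C.3.** *If $h\le\beta^{-(1+\tau)/2}$, then $W_1(\pi_h,\pi^\star)\le C\Lambda h^3$.*

*Proof.* Let $\phi$ be 1-Lipschitz and put $\bar\phi=\phi-\pi^t(\phi)$. By Lemma C.2, $\|\bar\phi\|_{L^2(\pi^t)}\le CR$. Differentiating in $t$, and then using (7), Fubini's theorem and the symmetry of $\kappa$, we get
$$\frac d{dt}\pi^t(\phi)=-\pi^t\big(\bar\phi\,(V_h-V)\big)=-\gamma h^2\sum_i\int\partial_i^4u(\theta)\int\kappa(y)\,(\bar\phi\pi^t)(\theta+hye_i)\,dy\,d\theta.$$
Replacing $\bar\phi(\theta+hye_i)$ by $\bar\phi(\theta)$ changes each double integral by at most $Ch$. Define
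$$I_i(\theta)=\int\kappa(y)\,e^{V^t(\theta)-V^t(\theta+hye_i)}\,dy.$$
The Cauchy–Schwarz inequality then gives
$$\Big|\frac d{dt}\pi^t(\phi)\Big|\le C\gamma h^2\sum_i\big(h+R\|I_i\|_{L^2(\pi^t)}\big).\tag{8}$$

We claim that $\|I_i\|_{L^2(\pi^t)}\le Ch$. Put
$$\zeta=h\sqrt\beta\le\beta^{-\tau/2},\qquad A=h\,\partial_iV^t(\theta),\qquad A'=\tfrac12\beta h^2\partial_i^2u(\theta).$$
Then $|A'|\le C\zeta^2$. Expand $\beta u$ to second order and $\gamma F^t$ to first order. For $|y|\le q$,
$$|V^t(\theta+hye_i)-V^t(\theta)-Ay-A'y^2|\le C(\beta h^3+\gamma dh^2)\le Ch,$$
where we used $\gamma d\le\sqrt\beta$ and $\zeta\le1$.

Let $k=2q-2$. On $[-q,q]$, the $k$th derivative of $y\mapsto e^{-Ay-A'y^2}$ is bounded by $C(|A|+\zeta)^ke^{q|A|}$. The kernel $\kappa$ annihilates the Taylor polynomial of degree $k-1$, so
$$|I_i|\le C\big((|A|+\zeta)^k+h\big)e^{q|A|}.\tag{9}$$

We now use the known sub-Gaussianity of a Lipschitz score (Negrea, 2022), whose proof takes one line. For every real $r$,
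$$1=\int\pi^t(\theta-re_i)\,d\theta\ge e^{-C\beta r^2}\pi^t\big(e^{r\partial_iV^t}\big).$$
Since $A/\zeta=\partial_iV^t/\sqrt\beta$, this says that $\pi^t(e^{rA/\zeta})\le e^{Cr^2}$ for all $r$. With $\zeta\le1$, (9) therefore gives $\|I_i\|_{L^2(\pi^t)}\le C(\zeta^k+h)$. As $k-1\ge1/\tau$,
$$\zeta^k=h\sqrt\beta\,\zeta^{k-1}\le h\,\beta^{(1-\tau(k-1))/2}\le h.$$
This proves the claim. Integrate (8) over $t\in[0,1]$ and apply Kantorovich duality. □

We fix $c_0$ in (5) so small that (7) and Proposition C.3 give
$$\|V_h-V\|_\infty\le\tfrac14,\qquad W_1(\pi_h,\pi^\star)\le\tfrac\epsilon2.\tag{10}$$
The choice (5) also gives $1+\Lambda^2/h^2\le CS_2$.

## D Non-Asymptotic Analysis for P-ZOLD

By (10), it remains to sample $\pi_h$ to accuracy $\epsilon/2$. We analyze the selection step, show that one iteration nearly implements (3), and couple the two chains.

### D.1 Localization

Set $\rho=C_1R\sqrt\ell$ with $C_1\ge1$ large. By Lemma C.2 and Markov's inequality, every law $\mu\le e^{C(\beta+d)}\pi_h$, with $C$ as in that lemma, satisfies
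$$\mu(\|\theta\|>\rho)\le e^{-2\ell}.\tag{11}$$
Let $\Pi$ be the projection onto a compact convex set $Q\supset B_\rho$. Then $\|\theta-\Pi\theta\|\le\|\theta\|\mathbf 1_{\{\|\theta\|>\rho\}}$. Passing through $\Pi_\#\pi_h$ and using Cauchy–Schwarz, we obtain for every law $\mu$
$$W_1(\Pi_\#\mu,\pi_h)\le\operatorname{diam}(Q)\,\mathrm{TV}(\mu,\pi_h)+CRe^{-\ell}.\tag{12}$$

### D.2 The Selection Step

**Lemma D.1.** *Let $f(\theta)=\mathbb EY(\theta)$. Suppose $|f|\le1$ on a set $\mathcal G$, and*
$$\int_{\mathcal G^c}e^{|f|}\,d\mu\le e^{-\ell},\qquad \int_{\mathcal G}\mathbb E\big(|Y(\theta)|-\sigma\big)_+\,\mu(d\theta)\le e^{-\ell}.$$
*Then the output of $\mathrm{Select}(\mu,Y)$ is within $Ce^{-\ell}$ in total variation of the law proportional to $e^{-f}\mu$. The procedure always uses at most $C\sigma^2\ell^2(\ell+\log\sigma)$ copies of $Y$.*

*Proof.* The number of copies is at most $T^2n$, which gives the last claim.

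First remove both caps at $T$, and let $\bar f(\theta)=\mathbb E[A_1\mid\theta]\in[-2,2]$. By the Poisson generating function, $\theta$ is accepted with probability $e^{-2-\bar f(\theta)}\ge e^{-4}$. The uncapped output therefore has law proportional to $e^{-\bar f}\mu$. The caps affect a run with probability at most
$$(1-e^{-4})^T+T\,\mathbb P(J>T)\le e^{-\ell}+Te^{7-T}\le2e^{-\ell}.$$

Next we compare $\bar f$ with $f$. Let $\bar Y$ be the average of $n$ copies of $Y$. On $\mathcal G$, clipping changes $\bar Y$ by at most $(|\bar Y-f|-1)_+$. Write $Y=Y'+Y''$, where $Y'$ is $Y$ clipped to $[-\sigma,\sigma]$. Hoeffding's inequality for the average of $Y'$ gives, for $\theta\in\mathcal G$,
$$|\bar f(\theta)-f(\theta)|\le4\sigma e^{-n/(2\sigma^2)}+2\mathbb E|Y''(\theta)|.$$
Thus $\int_{\mathcal G}|\bar f-f|\,d\mu\le3e^{-\ell}$. Together with the hypothesis on $\mathcal G^c$, this gives $\int|e^{-\bar f}-e^{-f}|\,d\mu\le Ce^{-\ell}$. Since $\int e^{-\bar f}d\mu\ge e^{-2}$, the normalized laws are within $Ce^{-\ell}$. □

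For P-ZOLD we take
$$s=\frac{2\lambda}\beta=\frac{c_1}{\beta(\beta+d)\ell^2},\qquad\sigma=C_2\sqrt{\ell S_p},\qquad K=\big\lceil C_3\ell\,(\beta+d+\mathcal T/s)\big\rceil,$$
with $c_1\le1/32$ small and $C_2,C_3$ large. The constant $C_0$ in $\ell$ is chosen last.

**Lemma D.2.** *Given $\theta_k=y$ with $\|y\|\le\rho+1$, the law of $\vartheta_{k+1}$ is within $Ce^{-\ell}$ in total variation of the second step of (3) for $\pi=\pi_h$.*

*Proof.* Write the proposal as $y+\sqrt sZ$ with $Z$ standard Gaussian. For a unit vector $e$, put $\omega_e=\langle e,Z\rangle^2+\|Z\|^2/d$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{\omega_e/8}\le\sqrt2$.

Let $F$ be either $V_h$ or $\beta U(\cdot,x)$ for a fixed $x$. Let $e$ be the direction of $\nabla F(y)$, chosen arbitrarily if this vector is zero. In both cases, $\|\nabla F(y)\|\le C\beta\rho$ and $\nabla F$ is $C\beta$-Lipschitz. Also $\beta^2\rho^2s=C_1^2c_1/\ell$ and $\beta s\le c_1/(d\ell)$. For $c_1$ small, the increment $\iota_F=F(y+\sqrt sZ)-F(y)$ therefore satisfies
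$$|\iota_F|\le C\sqrt{c_1/\ell}\,|\langle e,Z\rangle|+\frac{Cc_1\|Z\|^2}{d\ell}\le\frac12+\frac{\omega_e}{64\ell}.$$
Hence $|\iota_F|\le1$ when $\omega_e\le32\ell$, and
$$\mathbb E(|\iota_F|-1)_+\le\mathbb E\big[e^{|\iota_F|};\ \omega_e>32\ell\big]\le\sqrt2\,e^{1/2-7\ell/2}\le e^{-\ell}.\tag{13}$$

Apply Lemma D.1 with $f=V_h-V_h(y)$ and $\mathcal G=\{\omega_e\le32\ell\}$, where $e$ is the direction for $F=V_h$. The conditions on $f$ have just been checked. On $\mathcal G$ we have $\sqrt s\|Z\|\le1$. By Lemma B.2, the curvature part of $Y_k$ is then bounded by $C\sqrt\ell\,\Lambda/h$ if $p=2$, and by $C\Lambda$ if $p=3$. Both bounds are at most $\sigma-1$. The condition on $Y_k$ now follows from (13) for $F=\beta U(\cdot,x)$, averaged over $x$. □

### D.3 Proof of Theorem 4.4

Run the exact chain (3) for $\pi_h$ from $\mu_0$. By Lemma C.2,
$$\chi^2(\mu_0\|\pi_h)\le e^{C(\beta+d)},\qquad \mathrm{KL}(\mu_0\|\pi_h)\le C(\beta+d).$$
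By (10), the Poincaré and log-Sobolev constants of $\pi_h$ are at most twice those of $\pi^\star$. Use whichever inequality in (4) corresponds to the minimum in the definition of $\mathcal T$, together with $\log(1+x)\ge x/(1+x)$. Our choice of $K$ makes that divergence at most $e^{-2\ell}$, so $\mathrm{TV}(\mu_K,\pi_h)\le e^{-\ell}$.

Invariance of $\pi_h$ gives $\mu_k\le e^{C(\beta+d)}\pi_h$ for all $k$. Also
$$\mathbb P(\sqrt s\|\xi_k\|>1)\le\mathbb P(\|\xi_k\|^2/d>32\ell)\le e^{-\ell}.$$
By (11), the exact chain thus satisfies $\|\theta_k\|\le\rho+1$ except with probability $2e^{-\ell}$. Couple it with P-ZOLD step by step, using the same $\xi_k$ and the maximal coupling from Lemma D.2. The two chains agree through step $K$ except with probability $CKe^{-\ell}$.

By (12), the projected output is within $C\rho Ke^{-\ell}$ of $\pi_h$ in $W_1$. Since $K\le C\ell^3(\beta+d)(1+\beta\mathcal T)$, this is at most $\epsilon/2$ for $C_0$ large. With (10), the algorithm is $\epsilon$-accurate.

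Each copy of $Y_k$ costs at most $4q+1$ queries, and $\log\sigma\le C\ell$. By Lemma D.1, an iteration makes at most $C\ell^4S_p$ queries. The averages and products can be accumulated sequentially, so $O(d)$ memory suffices. □

### D.4 Comparison with the Contraction Constant

Let $u_\eta(\theta)=\mathbb Eu(\theta+\eta Z)$ and $\pi_\beta\propto e^{-\beta u_\eta}$. Let $P_t$ be the reversible semigroup with generator $\beta^{-1}\Delta-\nabla u_\eta\cdot\nabla$. Proposition D.3 of Anonymous (2026) states that $P_t$ contracts at rate $\dot c$, up to a constant factor, for the transport cost $(1\wedge\|\theta-\theta'\|)(3+\|\theta\|^2+\|\theta'\|^2)$.

For bounded Lipschitz $f$ with $\pi_\beta(f)=0$, this gives $\|P_tf\|_{L^2(\pi_\beta)}\le C_fe^{-\dot ct}$. The spectral measure of $f$ is therefore supported in $[\dot c,\infty)$. Such functions are dense in the mean-zero subspace, so $C_{\rm P}(\pi_\beta)\le1/(\beta\dot c)$. Taylor's formula and (2) give
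$$|\beta u_\eta-V|\le\tfrac{L_3}{24}\beta\eta^4\,\mathbb E\|Z\|^4\le C.$$
Hence $C_{\rm P}(\pi^\star)\le C/(\beta\dot c)$, as used in Remark 4.5.

## E Non-Asymptotic Analysis for the Multiscale Sampler

Let $\ell$ be as in Theorem 4.6, $\rho=C_1R\sqrt\ell$, and $Q=[-\rho,\rho]^d$. Note that $\rho^2\le Cd\ell$.

### E.1 Construction of the Proposal

**Lemma E.1.** *With at most $(Cd\ell)^{Cd}(\beta^2+\beta^{(d+10-2p)/4})$ queries, one can construct a piecewise constant function $g$ on $Q$ such that $\sup_Q|g-V_h|\le1$ with probability at least $1-e^{-\ell}$.*

*Proof.* Put $\rho'=\rho+q+3$ and $\delta=c_2/(d^6\beta)$, with $c_2\le1$ small. Define the grids
$$\Gamma_j=\{-\rho'+kr_j:0\le k\le2^j\}^d,\qquad r_j=2^{1-j}\rho'.$$
Let $M$ be the least integer with $r_M\le\delta^{1/4}/\sqrt d$. Then $2^M\le C\rho d^2\beta^{1/4}$ and $M\le C\ell$.

*Step 1: grid values.* For $z\in\Gamma_0$, let $\hat u(z)$ be an average of $n_0$ copies of $U(z,X)-U(0,X)$.

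For $z\in\Gamma_j\setminus\Gamma_{j-1}$, let $y$ have entry $r_j$ in the coordinates where the index of $z$ is odd, and entry zero elsewhere. Then $z\pm y\in\Gamma_{j-1}$. The quantity
$$u(z)-\tfrac12\big(u(z+y)+u(z-y)\big)$$
has an unbiased estimate from two two-point queries, bounded by $C\sqrt d\rho\|y\|$. It also has one from a single three-point query, bounded by $L_1\|y\|^2/2$. Define $\hat u(z)$ as the average of $n_j$ such estimates plus $\frac12(\hat u(z+y)+\hat u(z-y))$.

At every level $j\ge0$, the averaged variables are bounded by $b_j=Cd\rho^22^{-(p-1)j}$. Take
$$n_j=\big\lceil2b_j^2(M+1)^2\delta^{-2}\big(\ell+\log(2|\Gamma_M|)\big)\big\rceil.$$
By Hoeffding's inequality and a union bound, all averages have error at most $\delta/(M+1)$, except with probability $e^{-\ell}$. Errors pass between levels through convex combinations. Induction on $j$ therefore gives $|\hat u-u|\le\delta$ on $\Gamma_M$. We work on this event.

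Since $|\Gamma_j|\le2^{(j+1)d}$, the number of queries is at most
$$2\sum_{j=0}^M2^{(j+1)d}\big(1+(Cd\ell)^C\beta^24^{-(p-1)j}\big)\le(Cd\ell)^{Cd}\big(\beta^{d/4}+\beta^2+\beta^{2+(d+2-2p)/4}\big).$$
This is within the stated budget.

*Step 2: interpolation.* Write $\theta\in[-\rho-q,\rho+q]^d$ as $z+r_My$ with $z\in\Gamma_M$ and $y\in[0,1)^d$. Extend $\hat u$ by Newton's formula
$$\hat u(\theta)=\sum_{|\alpha|\le3}\binom y\alpha\,\mathsf d^\alpha\hat u(z),$$
where $\mathsf d^\alpha$ is the mixed forward difference on $\Gamma_M$. This formula reproduces polynomials of total degree three. Its coefficients on the grid values have absolute sum at most $8\binom{d+3}3\le32d^3$.

The nodes and $\theta$ lie within $3\sqrt d\,r_M$ of $z$. In that ball, $u$ is within $C\delta$ of its cubic Taylor polynomial at $z$. Thus $|\hat u(\theta)-u(\theta)|\le Cd^3\delta$.

*Step 3: the potential.* Put $h'=\delta^{1/4}$ and $\widehat V=\beta\hat u+\gamma D_{h'}\hat u$ on $Q$. By Step 2, (7) and $\gamma d\le\sqrt\beta$,
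$$|\widehat V-V|\le Cd^3\delta\big(\beta+\sqrt{\beta/\delta}\big)+C\sqrt{\beta\delta}\le C\sqrt{c_2}\le\tfrac14.$$
By (10), $|\widehat V-V_h|\le1/2$. Using the gradient bound of Lemma C.2, divide $Q$ into equal cubes so small that $V_h$ varies by at most $1/2$ on each. On each cube, let $g$ be the value of $\widehat V$ at its center. Steps 2 and 3 use no queries. □

### E.2 Proof of Theorem 4.6

The sampler returns $\mathrm{Select}(\mu,Y)$ with
$$\mu\propto e^{-g}\mathbf 1_Q,\qquad Y(\theta)=\beta\big(U(\theta,X)-U(0,X)\big)+\gamma\widehat D(\theta)-g(\theta).$$
The proposal is a finite mixture of uniform laws, and the output always lies in $Q$.

Condition on a function $g$ with $\sup_Q|g-V_h|\le1$. Then $f=\mathbb EY=V_h-g$ is bounded by one on $Q$. Lemmas B.1 and B.2 give $|Y|\le\sigma$ on $Q$ for $\sigma=C(\beta d\rho^2+\sqrt{d\ell S_p})$. Lemma D.1, with $\mathcal G=Q$, shows that the output is within $Ce^{-\ell}$ in total variation of $\pi_h(\cdot\mid Q)$.

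By Lemma E.1 and (11), the unconditional output law is within $Ce^{-\ell}$ of $\pi_h$ in total variation. By (12), its $W_1$ distance to $\pi_h$ is at most $C\sqrt d\rho e^{-\ell}\le\epsilon/2$ for $C_0$ large. Accuracy follows from (10).

The selection step makes at most $(Cd\ell)^C(\beta^2+S_p)$ queries. By (2), $\beta^{1+\tau}\gamma^2\le\beta^2$. Hence $S_2\le Cd^4(\beta^2+\gamma^{8/3}\epsilon^{-2/3})$, while $S_3\le1+\beta+d$. Adding the count from Lemma E.1 completes the proof. □

## F Analysis of the Lower Bound

In this appendix, constants depend only on $d$. We compare a loss that has a flat plateau with three perturbations of it.

### F.1 The Instances

Let $\Psi$ be smooth, convex and nonnegative on $[0,\infty)$, zero exactly on $[0,1]$, with $\Psi''=1$ on $[2,\infty)$. Put $u_0(\theta)=\Psi(\|\theta\|)$. Fix a smooth function $0\le\chi\le1$ that equals one on $B_{1/2}$ and is supported in the interior of $B_1$.

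For smooth $\varphi$ supported in $B_1$, define
$$U_\varphi(\theta,x)=u_0(\theta)+\varphi(\theta)+\chi(\theta/2)\sum_{|\alpha|\le2}[x_\alpha]\,\theta^\alpha,$$
where $[\cdot]$ clips to $[-1,1]$. The coordinates $X_\alpha$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The mean loss is $u_0+\varphi$.

Every $\varphi$ used below has $\|\varphi\|_{C^4}\le C$. The derivatives of $u_0$ of orders two to four are bounded, and $\langle\nabla u_0(\theta),\theta\rangle\ge\|\theta\|^2/2-2$. The other terms of $U_\varphi$ vanish outside $B_2$. So Assumptions 4.1–4.3 hold with common constants.

Write $\pi_\varphi$ for the target and $\mu_\varphi$ for the output law on the instance $U_\varphi$. In this appendix, the subscript $0$ means $\varphi=0$. Then
$$\pi_\varphi\propto e^{-\beta\varphi-\gamma\Delta\varphi}\,\pi_0.$$
Since $u_0$ is convex, the function $e^{-\beta u_0-\gamma\Delta u_0}$ equals one on $B_1$ and is at most $e^{-\beta u_0}$ elsewhere. Its integral $Z_0$ thus lies between two positive constants. Moreover, $\pi_0$ tends in total variation to the uniform law on $B_1$ as $\beta\to\infty$, uniformly in $\eta$.

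For an $\epsilon$-accurate algorithm and a bounded Lipschitz function $\phi$,
$$|\pi_\varphi(\phi)-\pi_0(\phi)|\le2\epsilon\operatorname{Lip}(\phi)+2\|\phi\|_\infty\mathrm{TV}(\mu_0,\mu_\varphi).\tag{14}$$

### F.2 Information in the Queries

**Lemma F.1.** *Let $N_\varphi$ count the queries that contain a point of $\operatorname{supp}\varphi$, and let $\mathbb P_0$ be the law of a run on $U_0$. For every integer $T\ge0$,*
$$\mathrm{TV}(\mu_0,\mu_\varphi)\le C\sqrt T\,\|\varphi\|_{C^{p-1}}+\mathbb P_0(N_\varphi>T).$$

*Proof.* Put $\nu=\|\varphi\|_{C^{p-1}}$ and fix a query. We first find a polynomial $P$ of degree at most two, with coefficients bounded by $C\nu$, that agrees with $\varphi$ at the query points in $B_2$. If there are none, take $P=0$. Otherwise list them as $\theta^1,\dots,\theta^p$, with repetitions if needed.

We use the interpolant of Kergin (1980). For $p=2$, it is
$$P(\theta)=\varphi(\theta^1)+\int_0^1\big\langle\nabla\varphi(\theta^1+r(\theta^2-\theta^1)),\,\theta-\theta^1\big\rangle\,dr.$$
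For $p=3$, add the term
$$\int_0^1\!\!\int_0^r\nabla^2\varphi\big(\theta^1+r(\theta^2-\theta^1)+t(\theta^3-\theta^2)\big)[\theta-\theta^1,\theta-\theta^2]\,dt\,dr.$$
The fundamental theorem of calculus gives $P(\theta^i)=\varphi(\theta^i)$, and the coefficient vector $x^\ast$ of $P$ has norm at most $C\nu$.

It follows that $\chi(\theta/2)P(\theta)=\varphi(\theta)$ at every point of the query. So the answers under $U_0$ and $U_\varphi$ are the images of $X$ and $X+x^\ast$ under the same affine map. The density $\varrho$ of $X$ has a Lipschitz, compactly supported square root. By data processing, the Hellinger affinity of the two answers is at least
$$1-\tfrac12\big\|\sqrt\varrho-\sqrt{\varrho(\cdot-x^\ast)}\big\|_{L^2}^2\ge1-C\nu^2.$$

Now consider a hybrid oracle. It answers the first $T$ queries that meet $\operatorname{supp}\varphi$ according to $U_\varphi$, and all other queries according to $U_0$. Condition on the algorithm's random seed. Along any history, the hybrid oracle and $U_0$ have different answer laws at most $T$ times. Backward induction over the queries shows that their transcript laws have affinity at least $(1-C\nu^2)_+^T\ge1-CT\nu^2$. Their total variation distance is therefore at most $C\sqrt T\nu$.

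With common data and seed, the hybrid run and the run on $U_\varphi$ coincide unless the hybrid run has $N_\varphi>T$. That event has probability at most $\mathbb P_0(N_\varphi>T)+C\sqrt T\nu$. The triangle inequality finishes the proof. □

### F.3 Proof of Theorem 4.7

It suffices to bound $N$ below by a constant times each of the three terms.

*A broad perturbation.* Take $\varphi=-\chi/\beta$. Then $\beta\varphi+\gamma\Delta\varphi=-\chi-\frac{\eta^2}2\Delta\chi$, which tends uniformly to $-\chi$ as $\beta\to\infty$. Tilting the uniform law on $B_1$ by $e^\chi$ strictly increases the mean of $\chi$. Hence $\pi_\varphi(\chi)-\pi_0(\chi)\ge c$ for large $\beta$.

For small $\epsilon$, (14) gives $\mathrm{TV}(\mu_0,\mu_\varphi)\ge c$. Lemma F.1 with $T=N$ yields
$$N\ge c\beta^2.\tag{15}$$

*A hidden well.* Put $r=(d\log\beta/\beta)^{1/4}$. For large $\beta$, choose at least $cr^{-d}$ disjoint balls $z+B_r$ inside $B_1$, and let $\varphi_z=-r^4\chi((\cdot-z)/r)$. Then $\|\varphi_z\|_{C^4}\le C$ and $\|\varphi_z\|_{C^{p-1}}\le Cr^{5-p}$.

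The unnormalized density of $\pi_{\varphi_z}$ equals $\beta^d$ on $z+B_{r/2}$, and its mass outside $z+B_r$ is at most $Z_0$. For $\phi_z=\min(1,\|\cdot-z\|)$, this gives
$$\pi_{\varphi_z}(\phi_z)\le r+C(r\beta)^{-d}\longrightarrow0.$$
On the other hand, $\pi_0(\phi_z)\ge c$ because $\pi_0$ has a bounded density. For large $\beta$ and small $\epsilon$, (14) therefore gives $\mathrm{TV}(\mu_0,\mu_{\varphi_z})\ge c_3>0$ for every $z$.

A query meets at most $p$ of the balls, so some $z$ satisfies $\mathbb E_0N_{\varphi_z}\le C_4Nr^d$. Take $T=\lfloor2C_4Nr^d/c_3\rfloor$. Markov's inequality gives $\mathbb P_0(N_{\varphi_z}>T)\le c_3/2$. Lemma F.1 then gives $C\sqrt{Nr^d}\,r^{5-p}\ge c_3/2$, so
$$N\ge cr^{-(d+10-2p)}\ge c(\beta/\log\beta)^{(d+10-2p)/4}.$$

*An oscillating Hessian.* Let $p=2$ and $h=(A\epsilon/\gamma)^{1/3}$, where the constant $A$ is chosen below. Then $\gamma^{8/3}\epsilon^{-2/3}=A^{2/3}\gamma^2/h^2$. If $h>\eta^2$, this is at most $A^{2/3}\beta^2$, and (15) suffices. So assume $h\le\eta^2\le\beta^{-1/2}$.

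Let $\psi(\theta)=\chi(\theta)\cos(\langle\theta,e_1\rangle/h)$ and $\varphi=h^4\psi$. Then
$$\|\varphi\|_{C^4}\le C,\qquad\|\varphi\|_{C^1}\le Ch^3,\qquad\operatorname{Lip}(\psi)\le C/h,\qquad\Delta\psi=-h^{-2}\psi+O(h^{-1}).$$
Put $t=\gamma h^2$. From $h\le\eta^2$ and $\beta\eta^4\le1$ we get $t\le h$ and $\beta h^4\le2th$. Uniformly on $\mathbb R^d$, therefore,
$$e^{-\beta\varphi-\gamma\Delta\varphi}=1+t\psi+O(th).$$
After normalization,
$$\pi_\varphi(\psi)-\pi_0(\psi)=t\big(\operatorname{Var}_{\pi_0}\psi+O(h)\big).$$

On the support of $\psi$, the density of $\pi_0$ is the constant $1/Z_0$. By the Riemann–Lebesgue lemma, $\int\psi\to0$ and $\int\psi^2\to\frac12\int\chi^2$ as $h\to0$. So the last display is at least $c_4\gamma h^2$ for large $\beta$, with $c_4$ independent of $A$.

Apply (14) with $\phi=\psi$, and Lemma F.1 with $T=N$:
$$c_4\gamma h^2\le\frac{C\epsilon}h+C\sqrt N\,h^3=\frac CA\,\gamma h^2+C\sqrt N\,h^3.$$
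Choosing $A=2C/c_4$ gives $N\ge c\gamma^2/h^2\ge c\gamma^{8/3}\epsilon^{-2/3}$. □
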